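# Worst-Case Efficiency of Composite Quantile Regression with Finitely Many Quantiles under Unimodal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive sup-norm penalized composite quantile regression (CQR) estimator has the asymptotic variance of the CQR oracle with a fixed number $K$ of quantiles. This paper determines its smallest asymptotic efficiency relative to the least squares oracle over unimodal error densities with finite variance. For equal weights and equally spaced levels, the answer is given for every $K$ by one strictly convex program. It is $0.3843\ldots$ for $K=5$, it is below $0.683$ for $K=19$, and it equals $0.864\{1-5/K+o(1/K)\}$ as $K\to\infty$. We then determine how far this guarantee can be improved when the levels do not depend on the error density. At five equally spaced levels, even oracle weights cannot raise it to $0.3854$. As $K\to\infty$, the smallest worst-case efficiency loss is asymptotic to $2\log K/K$ if only the weights are optimized, to $8\sqrt{\log K}/(\sqrt\pi K)$ if only the levels are optimized, and to $8\Gamma(3/4)^2/(\sqrt{2\pi}K)$ if both are optimized.

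Keywords: Composite quantile regression, Hodges–Lehmann bound, optimal weights, relative efficiency, unimodality.

## 1. Introduction

Suppose that the data follow the linear model

$$y_i=\mathbf x_i^T\boldsymbol\beta^*+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the errors are independent with distribution function $F$, density $f$, mean zero and finite variance $\sigma_f^2$. Given levels $0<\tau_1<\dots<\tau_K<1$ and weights $w_1,\dots,w_K$, composite quantile regression (CQR) is based on the loss

$$\sum_{k=1}^K w_k\sum_{i=1}^n\rho_{\tau_k}(y_i-b_k-\mathbf x_i^T\boldsymbol\beta),\qquad \rho_\tau(t)=t\{\tau-I(t<0)\}.\tag{1.2}$$

Let $q_k=f(F^{-1}(\tau_k))$ and $C_{kl}=\tau_k\wedge\tau_l-\tau_k\tau_l$. The asymptotic efficiency of CQR relative to least squares is (Koenker, 1984; Zou and Yuan, 2008)

$$e(f;\boldsymbol\tau,\mathbf w)=\sigma_f^2\,\frac{(\mathbf w^T\mathbf q)^2}{\mathbf w^TC\mathbf w}.\tag{1.3}$$

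For grouped variables, Bang and Jhun (2013) added an adaptive sup-norm penalty to (1.2), with $w_k=1$ and $\tau_k=k/(K+1)$. By their oracle theorem, (1.3) is also the efficiency of the resulting ASCQR estimator relative to the least squares oracle. They obtained favorable simulation results with $K=5$ under five unimodal error distributions, two of them skewed. They closed by suggesting that estimated optimal weights would improve the efficiency.

The familiar efficiency guarantees for CQR concern the limit $K\to\infty$. Zou and Yuan (2008) bounded the limiting efficiency below by $0.7026$ and suggested $K=19$ for practical use. The limit is the efficiency of Wilcoxon rank regression, whose sharp lower bound is $108/125=0.864$ (Hodges and Lehmann, 1956). Normal scores raise that bound to one (Chernoff and Savage, 1958). See Tu *et al.* (2026) for the relation between CQR and rank regression, and Feng *et al.* (2024) for a comparison with optimal convex M-estimation. For a given density, optimal levels go back to Ogawa (1951), and optimal weights were studied by Koenker (1984), Bradic *et al.* (2011) and Zhao and Xiao (2014).

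For fixed $K$, a guarantee requires a shape restriction, because narrow dips in $f$ at the $K$ quantiles make (1.3) arbitrarily small. The only sharp result of this kind known to us is the bound $1/3$ of Hodges and Lehmann (1956), for $K=1$ and densities that are largest at the median. We obtain the sharp bound for every $K$ over all unimodal densities with finite variance. We also find, with exact leading constants, how much can be gained by changing the weights, the levels, or both.

Section 2 treats the ASCQR estimator as it was proposed. Section 3 treats optimal weights and levels. Two examples are worked out in Section 4, and Section 5 gives concluding remarks. The proofs are collected in Section 6.

## 2. Equal Weights and Equally Spaced Levels

### 2.1. The worst-case efficiency

For given levels, let $\mathcal U$ be the class of unimodal densities with mean zero and finite variance that are continuous and positive near each $F^{-1}(\tau_k)$. The last requirement is Condition 1 of Bang and Jhun (2013). Define

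$$\mathcal E(\boldsymbol\tau,\mathbf w)=\inf_{f\in\mathcal U}e(f;\boldsymbol\tau,\mathbf w),\qquad \mathcal E^*(\boldsymbol\tau)=\inf_{f\in\mathcal U}\ \sup_{\mathbf w\in R^K\setminus\{\mathbf 0\}}e(f;\boldsymbol\tau,\mathbf w).\tag{2.1}$$

In $\mathcal E^*$ the weights may depend on $f$ and may be negative, so $\mathcal E(\boldsymbol\tau,\mathbf w)\le\mathcal E^*(\boldsymbol\tau)$.

Put $\tau_0=0$ and $\tau_{K+1}=1$, and call $(\tau_i,\tau_{i+1})$ the $i^{th}$ *cell*, $i=0,\dots,K$. A *profile* is a pair $(j,\mathbf q)$ with $0\le j\le K$ and

$$0<q_1\le\dots\le q_j,\qquad q_{j+1}\ge\dots\ge q_K>0.$$

Cell $j$ is its *modal cell*. The *outer cell* $O_k$ of the $k^{th}$ level is cell $k-1$ if $k\le j$, and cell $k$ if $k>j$. Let $Q_{j,\mathbf q}$ be a continuous function with slope $1/q_k$ on $O_k$ and slope zero on the modal cell. Let $V(j,\mathbf q)=\operatorname{Var}Q_{j,\mathbf q}(U)$, where $U$ is uniform on $(0,1)$.

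**Lemma 1.** *For each $f\in\mathcal U$, the values $q_k=f(F^{-1}(\tau_k))$ belong to a profile with $V(j,\mathbf q)\le\sigma_f^2$. Conversely, for each profile there are densities in $\mathcal U$ that have exactly these values $q_k$ and whose variances tend to $V(j,\mathbf q)$.*

Both infima in (2.1) may therefore be taken over profiles, with $V(j,\mathbf q)$ in place of $\sigma_f^2$.

### 2.2. Theoretical properties

Let $h=1/(K+1)$, $\boldsymbol\tau^\circ=(h,2h,\dots,Kh)$ and $e_K=\mathcal E(\boldsymbol\tau^\circ,\mathbf 1)$. Thus $e_K$ is the worst-case efficiency of the ASCQR estimator. With $u_i=(i+1/2)h$, define

$$A_{il}=u_i\wedge u_l-u_iu_l-\frac h6I(i=l),\quad 0\le i,l\le K,\qquad \gamma_K=\frac{12h^2}{K(K+2)}.$$

Let $\mathcal L_j$ be the set of vectors $\boldsymbol\ell=(\ell_0,\dots,\ell_K)^T$ with $\ell_j=0$ and all other entries positive. Put $c=\lfloor K/2\rfloor$ and

$$\Psi_j(\boldsymbol\ell)=\boldsymbol\ell^TA\boldsymbol\ell\,\Big(\sum_{i\ne j}\frac1{\ell_i}\Big)^2,\qquad \boldsymbol\ell\in\mathcal L_j.$$

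**Theorem 1. (Exact worst case)** *For every $K\ge1$,*

$$e_K=\gamma_K\min_{\boldsymbol\ell\in\mathcal L_c}\Psi_c(\boldsymbol\ell).\tag{2.2}$$

*The minimum is attained at the unique minimizer $\boldsymbol\ell^*$ over $\mathcal L_c$ of the strictly convex function $\boldsymbol\ell^TA\boldsymbol\ell+2\sum_{i\ne c}1/\ell_i$.*

In particular, $e_1=5/48$ and $e_2=4/27$. The infimum is approached by densities that converge to a histogram whose central cell has shrunk to a point.

**Theorem 2. (Distance from the Hodges–Lehmann bound)** *For every $K\ge1$,*

$$e_K\ge\frac{108}{125}\,\frac{(1-5h/4)^4}{1-h^2}.\tag{2.3}$$

*Moreover, $e_K=\frac{108}{125}\{1-5/K+o(1/K)\}$ as $K\to\infty$.*

### 2.3. Computing the bound

Any trial vector in $\mathcal L_c$ gives an upper bound through (2.2). The proof of Theorem 1 also provides a lower bound. If $\mathbf v\in\mathcal L_c$ and $\mathbf a=A\mathbf v$ satisfies $a_0\le\dots\le a_c$, then

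$$e_K\ge\gamma_K\,\frac{\big(\sum_{i\ne c}\sqrt{a_i}\big)^4}{\mathbf v^TA\mathbf v}.\tag{2.4}$$

The two bounds coincide at $\mathbf v=\boldsymbol\ell^*$.

## 3. Optimal Weights and Levels

We first keep the equally spaced levels and vary the weights, as Bang and Jhun (2013) suggested.

**Theorem 3. (Optimal weights)** *For every $K\ge2$ there are positive weights, not depending on $f$, such that*

$$\mathcal E(\boldsymbol\tau^\circ,\mathbf w)\ge\frac{(1-2h)^4}{1+2h\log(K+1)}.\tag{3.1}$$

*As $K\to\infty$, both $\sup_{\mathbf w>\mathbf 0}\mathcal E(\boldsymbol\tau^\circ,\mathbf w)$ and $\mathcal E^*(\boldsymbol\tau^\circ)$ equal $1-\{2+o(1)\}\log K/K$.*

Thus oracle weights do not reduce the worst-case loss to first order, compared with well-chosen fixed weights. For large $K$, more is gained by moving the levels, even when the weights remain equal. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put

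$$c_*=\Big(\int_{-\infty}^{\infty}\sqrt{|z|\phi(z)}\,dz\Big)^2=\frac{8\,\Gamma(3/4)^2}{\sqrt{2\pi}}=4.79\ldots.$$

**Theorem 4. (Optimal levels)** *As $K\to\infty$:*

*(a) Equal weights:*

$$\sup_{\boldsymbol\tau}\mathcal E(\boldsymbol\tau,\mathbf 1)=1-\Big\{\frac8{\sqrt\pi}+o(1)\Big\}\frac{\sqrt{\log K}}K.$$

*(b) Arbitrary weights: both $\sup_{\boldsymbol\tau,\,\mathbf w>\mathbf 0}\mathcal E(\boldsymbol\tau,\mathbf w)$ and $\sup_{\boldsymbol\tau}\mathcal E^*(\boldsymbol\tau)$ equal $1-\{c_*+o(1)\}/K$.*

The bound in (a) is attained by spacing the points $\Phi^{-1}(\tau_k)$ equally between $\pm\sqrt{2\log K}$. The bound in (b) is attained by spreading them with density proportional to $|z|^{1/2}e^{-z^2/4}$, except for a vanishing fraction that is clustered near zero. This cluster protects against a narrow peak in the error density.

## 4. Numerical Examples

### 4.1. Example 1

Take $K=5$, the value used by Bang and Jhun (2013), so that $\gamma_5=1/105$. For $\mathbf v=(169,113,0,100,109,165)^T$,

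$$144A\mathbf v=(3192,\,7096,\,8516,\,9084,\,7616,\,3344)^T,\qquad 144\,\mathbf v^TA\mathbf v=3631600.$$

Here $\sum_{i\ne2}1/v_i<0.040002$ and $\sum_{i\ne2}\sqrt{144a_i}>381.14$. Hence (2.2) and (2.4) give

$$0.38431<e_5<0.38434.$$

Next take $\boldsymbol\ell=(72,45,0,40,45,72)^T$, for which $144\,\boldsymbol\ell^TA\boldsymbol\ell=616384$ and $\sum_{i\ne2}1/\ell_i=7/72$. These are the increments of $Q_{2,\mathbf q}$ over the cells for a profile with $\mathbf q\propto(5,8,9,8,5)^T\propto C\mathbf 1$. By the Cauchy–Schwarz inequality, equal weights are optimal for this profile. Therefore

$$\mathcal E^*(\boldsymbol\tau^\circ)\le\gamma_5\Psi_2(\boldsymbol\ell)<0.3854.$$

Perfect knowledge of the optimal weights improves the guarantee by less than $0.0011$.

### 4.2. Example 2

Take $K=19$, so that $\gamma_{19}=1/13300$, and let

$$\boldsymbol\ell=(8,5,4,4,3,3,3,3,3,0,3,3,3,3,3,3,4,4,5,8)^T.$$

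Then $\boldsymbol\ell^TA\boldsymbol\ell<321.01$ and $\sum_{i\ne9}1/\ell_i=319/60$. By (2.2) and (2.3),

$$0.669<e_{19}<0.683.$$

The limiting 70% guarantee of Zou and Yuan (2008) therefore does not extend to $K=19$, even for unimodal errors.

## 5. Concluding Remarks

We have found the exact efficiency guarantee of the ASCQR estimator under unimodal errors with finite variance. Table 1 shows how far the guarantee can be improved.

Table 1: Smallest worst-case efficiency loss as $K\to\infty$

| | Equal weights | Best fixed weights, or oracle weights |
|---|---|---|
| Equally spaced levels | $0.136+\{4.32+o(1)\}/K$ | $\{2+o(1)\}\log K/K$ |
| Best fixed levels | $\{8/\sqrt\pi+o(1)\}\sqrt{\log K}/K$ | $\{c_*+o(1)\}/K$ |

All of the results concern the asymptotic variance ratio (1.3), so the sample size tends to infinity before $K$ does. They are worst-case statements, and optimal weights can still give large gains at particular densities. Levels that are adapted to the error density are not covered.

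## 6. Proofs of the Theorems

Two nondecreasing functions of the same random variable have nonnegative covariance. In particular,

$$\operatorname{Var}g_1(Z)\le\operatorname{Var}g_2(Z)\quad\text{if } g_1\text{ and }g_2-g_1\text{ are nondecreasing}.\tag{6.1}$$

**Proof of Lemma 1:**

Choose $j$ so that the value of $F$ at a mode lies in $[\tau_j,\tau_{j+1}]$. Then $(j,\mathbf q)$ is a profile, and $f(F^{-1}(u))\le q_k$ for $u\in O_k$. Hence $F^{-1}-Q_{j,\mathbf q}$ is nondecreasing, and (6.1) applies.

Conversely, start from the step function $Q_{j,\mathbf q}'$. Replace its value on the modal cell by a small $\delta>0$. Replace the jump at each $\tau_k$ by a linear piece of width $\delta$, placed on the side of $\tau_k$ that faces the modal cell. The resulting function is continuous and positive, is first nonincreasing and then nondecreasing, and equals $1/q_k$ at $\tau_k$. Its centered primitive is therefore the quantile function of a member of $\mathcal U$ with the required values $q_k$. These primitives converge uniformly as $\delta\to0$, so their variances tend to $V(j,\mathbf q)$. $\square$

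**Proof of Theorem 1:**

Let $Q_{\boldsymbol\ell}$ be continuous and linear on each cell, with increment $\ell_i$ on cell $i$. The entry $A_{il}$ is the average of $u\wedge v-uv$ over the product of cells $i$ and $l$. Thus $\operatorname{Var}Q_{\boldsymbol\ell}(U)=\boldsymbol\ell^TA\boldsymbol\ell$, and $A$ is positive definite. A profile corresponds to the vector $\boldsymbol\ell\in\mathcal L_j$ with increment $h/q_k$ on $O_k$. Since $\mathbf 1^TC\mathbf 1=K(K+2)/12$, its efficiency is $\gamma_K\Psi_j(\boldsymbol\ell)$. It suffices to show that $(c,\boldsymbol\ell^*)$ minimizes $\Psi_j(\boldsymbol\ell)$ over all $j$ and all $\boldsymbol\ell\in\mathcal L_j$, and that it comes from a profile.

For $\mathbf v\in\mathcal L_c$ and $\mathbf a=A\mathbf v$, two applications of the Cauchy–Schwarz inequality give

$$\Psi_j(\boldsymbol\ell)\ge\frac{(\sum_{i\ne j}a_i\ell_i)^2(\sum_{i\ne j}1/\ell_i)^2}{\mathbf v^TA\mathbf v}\ge\frac{(\sum_{i\ne j}\sqrt{a_i})^4}{\mathbf v^TA\mathbf v}.\tag{6.2}$$

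Reversing the order of the cells leaves the problem unchanged, so we may assume $j\le c$. If $a_0\le\dots\le a_c$, the right side of (6.2) is then smallest at $j=c$. This proves (2.4).

Now take $\mathbf v=\boldsymbol\ell^*$, which exists by coercivity. Stationarity gives $a_i=(\ell_i^*)^{-2}$ for $i\ne c$, so the right side of (6.2) at $j=c$ equals $\Psi_c(\boldsymbol\ell^*)$. We must check that $a_0\le\dots\le a_c$. The number $a_i$ is the average over cell $i$ of the concave function $u\mapsto\int_u^1\{Q_{\boldsymbol\ell^*}(v)-EQ_{\boldsymbol\ell^*}(U)\}dv$. Hence $(a_i)$ is a concave sequence.

If $K$ is even, uniqueness makes $\boldsymbol\ell^*$ symmetric, and $(a_i)$ is largest at $c$. If $K$ is odd, let $\tilde{\boldsymbol\ell}$ and $\tilde{\mathbf a}=A\tilde{\boldsymbol\ell}$ be the reversals of $\boldsymbol\ell^*$ and $\mathbf a$. Then

$$0\le\sum_i(\ell_i^*-\tilde\ell_i)(a_i-\tilde a_i)\le2\ell^*_{c+1}(a_{c+1}-a_c),$$

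because the terms with $i\notin\{c,c+1\}$ are nonpositive by stationarity. In both cases concavity gives $a_0\le\dots\le a_c$. Thus $(c,\boldsymbol\ell^*)$ is a global minimizer.

Finally, let $\mu=EQ_{\boldsymbol\ell^*}(U)$, and let $x_i$ be the midpoint of the range of $Q_{\boldsymbol\ell^*}$ on cells $i$ and $i+1$ together. Put $d_i=\ell^*_{i+1}-\ell^*_i$. Exchanging these two increments preserves the sum of the reciprocals of the nonzero entries, and it changes the variance by

$$2h(x_i-\mu)d_i-h^2d_i^2.$$

By global minimality this is nonnegative, so a nonzero $d_i$ has the sign of $x_i-\mu$. (The same exchange idea gives V-shaped schedules in Eilon and Chowdhury, 1977.) As $x_i$ is nondecreasing, $\boldsymbol\ell^*$ is nonincreasing up to its zero entry and nondecreasing afterwards. It therefore comes from a profile. $\square$

The remaining proofs compare a profile with a reference variable $Z$ that has mean zero and density $p$. Put $\lambda(z)=\int_z^\infty tp(t)\,dt$, so that $\operatorname{Cov}(g(Z),Z)=\int g'\lambda$ for Lipschitz $g$. We use two references:

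- the normal density, for which $\lambda=\phi$;
- the parabola $p(z)=\frac34(1-z^2)_+$ of Hodges and Lehmann (1956), for which $\lambda=p^2/3$, $\operatorname{Var}Z=1/5$ and $\int p^2=3/5$.

Call the $\tau_k^{th}$ quantile $z_k$ of $Z$ a *knot*, and identify the cells with the corresponding intervals of $z$. Then $V(j,\mathbf q)=\operatorname{Var}g(Z)$, where

$$g'=p/q_k\ \text{ on }O_k,\qquad g'=0\ \text{ on the modal cell}.\tag{6.3}$$

Also, $\mathbf w^TC\mathbf w=\operatorname{Var}S(Z)$, where $S(z)=\sum_kw_kI(z>z_k)$ up to an additive constant.

The next lemma adapts the approach of Gastwirth and Wolff (1968) to finitely many levels.

**Lemma 2.** *Let $\mathbf w>\mathbf 0$ and $a_k=\int_{O_k}p\lambda$. The efficiency of a profile is at least*

$$\frac{\{(\sum_ka_k/q_k)(\sum_kw_kq_k)\}^2}{\operatorname{Var}Z\,\operatorname{Var}S(Z)}\ \ge\ \frac{(\sum_k\sqrt{w_ka_k})^4}{\operatorname{Var}Z\,\operatorname{Var}S(Z)}.\tag{6.4}$$

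*For the normal reference, $\sqrt{w_ka_k}\ge\int_J\phi$ for any interval $J\subset O_k$ of length $w_k$.*

*Proof.* By (6.3), $\operatorname{Cov}(g(Z),Z)=\sum_k a_k/q_k$. Each assertion now follows from the Cauchy–Schwarz inequality. $\square$

**Lemma 3.** *Suppose that $0\le g'\le1$ and that $g'=0$ on a possibly empty bounded interval $J_0$. For $0<\eta<1$,*

$$\operatorname{Var}g(Z)\le\operatorname{Var}Z-2(1-\eta)\Big\{\int_{J_0}\lambda+\int_{J_0^c}\min(1-g',\eta)\lambda\Big\}+|J_0|^2.$$

*Proof.* Let $R_1'=I_{J_0}$ and $R_2'=\min(1-g',\eta)I_{J_0^c}$, and evaluate these functions at $Z$. By (6.1), $\operatorname{Var}g\le\operatorname{Var}(Z-R_1-R_2)$. Expand the right side and use $\operatorname{Var}R_1\le|J_0|^2$. Since $\eta z-R_2(z)$ is nondecreasing, we also have $\operatorname{Cov}(R_i,R_2)\le\eta\operatorname{Cov}(R_i,Z)$ for $i=1,2$. $\square$

**Lemma 4.** *Fix $\eta\in(0,1)$ and a compact interval $J$ of positive length with $0\notin J$. Suppose that $m$ knots divide $J$ into $m+1$ pieces, possibly degenerate. Suppose that on each piece $g'(z)\le\phi(z)/\phi(v)$, where $v$ is the end of the piece nearer to zero. Then*

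$$\int_J\min(1-g',\eta)\phi\ge B_J(m),$$

*where $B_J(m)>0$ depends only on $J$, $\eta$ and $m$. As $m\to\infty$, $mB_J(m)\to\mu_J|J|^2/2$, where $\mu_J=\min_J|z|\cdot\min_J\phi$.*

*Proof.* With $\alpha=\min_J|z|$ we have $g'(z)\le e^{-\alpha|z-v|}$. The function $H(t)=\int_0^t\min(1-e^{-\alpha x},\eta)\,dx$ is convex, and $H(t)\sim\alpha t^2/2$ as $t\to0$. By Jensen's inequality we may take $B_J(m)=(m+1)H(|J|/(m+1))\min_J\phi$. $\square$

The *reference profile* has $q_k=p(z_k)$, and its modal cell contains zero in its closure. It satisfies $0\le g'\le1$. For the normal reference it has $\mathbf w^T\mathbf q=\operatorname{Cov}(S(Z),Z)$, so $(\mathbf w^T\mathbf q)^2\le\mathbf w^TC\mathbf w$ for all real $\mathbf w$. Lemmas 1 and 3 therefore give, for any levels,

$$1-\mathcal E^*(\boldsymbol\tau)\ge2(1-\eta)\int\min(1-g',\eta)\phi.\tag{6.5}$$

**Proof of Theorem 2:**

Use the parabolic reference. Since $\int_{O_k}p=h$, we have $a_k=\frac13\int_{O_k}p^3\ge(\int_{O_k}p^2)^2/(3h)$. The modal cell contributes at most $3h/4$ to $\int p^2$. Hence $\sum_k\sqrt{a_k}\ge(3/5-3h/4)/\sqrt{3h}$, and (6.4) gives (2.3).

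For the upper bound take the reference profile, and let $J_0$ be its modal cell. Then $|J_0|=O(h)$ and $\int_{J_0}\lambda=h/4+o(h)$. Let $P(u)$ be the value of $p$ at its $u^{th}$ quantile. This function is concave, vanishes at $0$ and $1$, and has total variation $3/2$.

On $O_k$ we have $(1-g')\lambda\,dz=\frac13(1-P/q_k)P\,du$. On compact subsets of $(0,1)$, $1-g'=O(h)$ outside $J_0$, and

$$(1-P(u)/q_k)P(u)=|P'(u)|\,|u-\tau_k|+O(h^2).$$

Integrating and exhausting $(0,1)$ by compact sets, we obtain

$$\int_{J_0^c}\min(1-g',\eta)\lambda\ge\frac13\cdot\frac h2\cdot\frac32-o(h)=\frac h4-o(h).$$

As $\eta$ is arbitrary, Lemma 3 gives $V(j,\mathbf q)\le1/5-h+o(h)$. By concavity, $h\sum_kq_k\le\int_0^1P=3/5$. Thus

$$e_K\le\frac{12}{1-h^2}\cdot\frac9{25}\Big\{\frac15-h+o(h)\Big\}=\frac{108}{125}\{1-5h+o(h)\}.\qquad\square$$

From now on the reference is normal.

**Proof of Theorem 3:**

Add the auxiliary points $z_{K+1}=-z_0=\Phi^{-1}(1-h/2)$. Set $w_k=z_k-z_{k-1}$ for $k\le c$, and $w_k=z_{k+1}-z_k$ for $k>c$. The integrals of $\phi^2$ over the cells are nondecreasing up to cell $c$ and nonincreasing afterwards. Hence every $a_k$ is smallest when the modal cell is $c$. By Lemma 2, every profile has $\sum_k\sqrt{w_ka_k}\ge1-2h$.

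Normalize $S$ to vanish on cell $c$. Then $|S|\le|z_i|$ on cell $i<c$, and $|S|\le z_{i+1}$ on cell $i>c$. Since $\{\Phi^{-1}(u)\}^2$ is convex,

$$h\sum_{k=1}^Kz_k^2\le\int_{h/2}^{1-h/2}\{\Phi^{-1}(u)\}^2du\le1-hz_{K+1}^2.$$

Therefore $ES(Z)^2\le1+hz_{K+1}^2\le1+2h\log(1/h)$, and (6.4) gives (3.1).

For the converse we use (6.5). Let $P(u)=\phi(\Phi^{-1}(u))$, so that $P'=-\Phi^{-1}$. Consider the cell that starts at $u_*=1-sh$, where $s$ is an integer with $\log K\le s\le K/\log K$. At $u=u_*+x$, $0<x<h$, Mills' ratio gives

$$1-g'=\frac{P(u_*)-P(u)}{P(u_*)}\ge\frac{x\,\Phi^{-1}(u_*)}{P(u_*)}=\{1+o(1)\}\frac x{sh},$$

uniformly in $s$. The last expression is eventually below $\eta$. This cell therefore contributes at least $\{1+o(1)\}h/(2s)$ to the integral in (6.5). Summing over $s$ and both tails gives $\{1+o(1)\}h\log K$. Letting $\eta\to0$ completes the proof. $\square$

**Proof of Theorem 4(a):**

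We first construct the levels. Let $T=\sqrt{2\log K}$, $\Delta=2T/(K+1)$, $z_k=-T+k\Delta$ and $w_k=\Delta$. For any modal cell, Lemma 2 gives

$$\sum_k\sqrt{w_ka_k}\ge\Pr(|Z|\le T)-\phi(0)\Delta=1-\{\phi(0)+o(1)\}\Delta.$$

Extend the grid to the whole line, and let $\bar S(z)$ be the midpoint of the grid interval containing $z$. We may take $S$ to be a symmetric truncation of $\bar S$. The function $\bar S(z)-z$ is $O(\Delta)$ and integrates to zero on each grid interval, and $z\phi(z)$ has bounded variation. Hence $ES(Z)^2\le E\bar S(Z)^2=1+O(\Delta^2)$. By (6.4), the loss is at most

$$\{4\phi(0)+o(1)\}\Delta=\{8/\sqrt\pi+o(1)\}\sqrt{\log K}/K.$$

For the converse, take any sequence of levels and put $L=1-\mathcal E(\boldsymbol\tau,\mathbf 1)$. Passing to a subsequence, we may assume $L=O(\sqrt{\log K}/K)$. We proceed in three steps.

*Step 1: the spacing of the knots.* Let $S(Z)=\Delta\sum_kI(Z>z_k)+\text{const}$ be the $L_2$ projection of $Z$ onto functions of this form, and put $D(z)=S(z)-z$. Then $\Delta>0$, and the efficiency under normal errors is

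$$\theta=\operatorname{Var}S(Z)=\Delta\sum_k\phi(z_k)=1-ED(Z)^2.$$

Thus $ED(Z)^2\le L$. The values of $S$ lie in an interval of length $K\Delta$, so $L\ge\Pr(Z>K\Delta/2+1)$. It follows that

$$\Delta\ge\{2-o(1)\}\sqrt{2\log K}/K,\qquad L=O(\Delta).\tag{6.6}$$

Since $S$ is monotone and $ED(Z)^2\to0$, we have $D\to0$ uniformly on compact sets. Hence $\Delta\to0$, and a fixed bounded interval $J$ contains $\{|J|+o(1)\}/\Delta$ knots. Note also that the efficiency of any profile is

$$V(j,\mathbf q)\Big(\Delta\sum_kq_k\Big)^2\Big/\theta.\tag{6.7}$$

*Step 2: a long cell near zero.* Fix $\delta\in(0,1/2)$ and let $r=\delta\Delta^{1/3}$. We claim that, for large $K$, $[0,r]$ contains an open interval $J_0$ of length $(1-\delta)\Delta$ with no knots.

Suppose that it does not. Counting knots gives $D(r)-D(0)\ge\delta r-\Delta\ge3\delta r/4$. Since $ED(Z)^2=O(r^3)$, there is a constant $R$ such that each of $(-Rr,0)$ and $(r,Rr)$ contains a point where $|D|\le\delta r/8$. Consequently $D$ falls by at least $\delta r/4$, either from the first point to $0$ or from $r$ to the second point. We obtain an interval $W=[x,y)\subset(-Rr,Rr)$ with

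$$|W|\le Rr,\qquad \Delta\cdot\#\{k:z_k\in W\}\le|W|-\delta r/4.$$

Put $t=\delta/(8R)$ and $\tilde p(z)=\min\{\phi(z),\phi(Rr)\}\{1+tI_W(z)\}$. This function is unimodal. Thus $q_k=\tilde p(z_k)$ defines a profile, with a modal cell that meets the interior of $W$, and $g'\le\phi/\tilde p$. By (6.1),

$$V(j,\mathbf q)\le1+2\int(\phi/\tilde p-1)\phi+O(r^2)=1-\frac{2t}{1+t}\phi(0)|W|+O(r^2).$$

Moreover, $\Delta\sum_kq_k\le\theta+t\phi(0)(|W|-\delta r/4)$ and $\theta=1-O(r^3)$. By (6.7), the efficiency of this profile is at most

$$1+2\phi(0)tr(tR-\delta/4)+O(r^2)=1-\phi(0)t\delta r/4+O(r^2).$$

This contradicts $L=O(r^3)$ and proves the claim.

*Step 3: collapsing that cell.* Take $q_k=\min\{\phi(z_k),\phi(r)\}$, and let the modal cell be the one containing $J_0$. This is a profile. Its efficiency is at most $\operatorname{Var}g(Z)$ by (6.7).

We have $g'\le1$ outside $[-r,r]$ and $g'\le1+O(r^2)$ inside. Replacing $g'$ by $\min(g',1)$ therefore changes the variance by $O(r^3)=O(\delta^3\Delta)$, with an absolute constant. Apply Lemma 4 to finitely many fixed disjoint intervals $J$. By Step 1 they contribute at least $\{\sum_J\mu_J|J|/2-o(1)\}\Delta$ to the second integral in Lemma 3. The sum $\sum_J\mu_J|J|/2$ can be made arbitrarily close to $E|Z|/2=\phi(0)$. Lemma 3 now gives

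$$\liminf L/\Delta\ge2(1-\eta)\{(1-\delta)\phi(0)+\phi(0)\}-O(\delta^3).$$

Letting $\eta,\delta\to0$ yields $L\ge\{4\phi(0)-o(1)\}\Delta$. The result follows from (6.6). $\square$

**Proof of Theorem 4(b):**

We first bound $\mathcal E^*$ from above. It suffices to consider sequences of levels along which $K\{1-\mathcal E^*(\boldsymbol\tau)\}$ is bounded. Fix finitely many disjoint compact intervals $J$ that do not contain zero, and let $m_J$ be the number of knots in $J$. By (6.5) and Lemma 4, each $m_J\to\infty$. Since $\sum_Jm_J\le K$,

$$K\{1-\mathcal E^*(\boldsymbol\tau)\}\ge\{1-\eta-o(1)\}K\sum_J\frac{\mu_J|J|^2}{m_J}\ge\{1-\eta-o(1)\}\Big(\sum_J\sqrt{\mu_J}\,|J|\Big)^2.$$

The last square can be made arbitrarily close to $c_*$, and $\eta$ is arbitrary.

We now construct levels and weights, using the companding idea from quantization (Panter and Dite, 1951). Fix $r\in(0,1/4)$ and put

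$$G(z)=\int_z^\infty\sqrt{x\phi(x)}\,dx,\qquad M=\lfloor(1-\sqrt r)K/2\rfloor,\qquad\kappa=\frac{G(r)}{M+1}.$$

Define $x_1>\dots>x_{M+1}=r$ by $G(x_s)=s\kappa$. Let the grid $z_0<\dots<z_{K+1}$ consist of the points $\pm x_s$ and the points that divide $[-r,r]$ into $K+1-2M$ equal intervals. These intervals have length $\Delta\le2\sqrt r/K$. For $1\le k\le K$, set $\tau_k=\Phi(z_k)$. Let $w_k$ be the length of the grid interval next to $z_k$ on the side away from zero, with $w_k=\Delta$ if $z_k=0$.

Normalize $S$ to vanish on a cell whose closure contains zero. On each grid interval, $|S|$ is at most the larger modulus of the two endpoints. Beyond $\pm x_1$ we have $|S(z)|\le|z|$. Hence

$$ES(Z)^2\le1+\Delta+2\sum_{s=1}^M\int_{x_{s+1}}^{x_s}(x_s^2-z^2)\phi(z)\,dz.$$

Let $\omega(z)=\sqrt{\phi(z)/z}$, which is decreasing. Write $x_s^2-z^2=\int_z^{x_s}2v\,dv$ and $v\phi(z)=G'(v)G'(z)\omega(z)/\omega(v)$. This shows that the $s^{th}$ integral is at most $\kappa^2\omega(x_{s+1})/\omega(x_s)$.

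The function $G(z)e^{z^2/4}=(2\pi)^{-1/4}\int_0^\infty(z^2+2y)^{-1/4}e^{-y/2}dy$ is decreasing. With $d=x_s^2-x_{s+1}^2$, it follows that $e^{d/4}\le1+1/s$, and so

$$\frac{\omega(x_{s+1})}{\omega(x_s)}\le e^{d/4}(1+d/r^2)^{1/4}\le(1+1/s)^{1+1/r^2}.$$

These bounds sum to $M+O(\log M)$. Since $G(0)^2=c_*/4$,

$$\operatorname{Var}S(Z)\le1+\Delta+\frac{c_*+o(1)}{2M}.\tag{6.8}$$

There are two cases, according to the position of the modal cell.

*The modal cell lies in $[-r,r]$.* Then $O_k\cap[-x_1,x_1]$ has length $w_k$ for every $k$. Also, $\Pr(Z>x_1)\le\omega(x_1)\kappa=o(1/K)$. Lemma 2 gives $\sum_k\sqrt{w_ka_k}\ge1-\Delta-o(1/K)$. By (6.4) and (6.8), the efficiency is at least

$$1-\frac1K\Big\{\frac{c_*}{1-\sqrt r}+10\sqrt r+o(1)\Big\}.\tag{6.9}$$

*The modal cell lies outside $[-r,r]$.* By symmetry, assume that it lies to the right. Then $q_k$ is nondecreasing over the knots in $[0,r]$. Put $\pi_k=\sqrt{w_ka_k}$, $t_k=\sqrt{a_k/w_k}$ and $\xi_{kl}=q_lt_k/(q_kt_l)$. Lagrange's identity states that

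$$\Big(\sum_k\frac{a_k}{q_k}\Big)\Big(\sum_kw_kq_k\Big)=\Big(\sum_k\pi_k\Big)^2+\sum_{k<l}\pi_k\pi_l(\xi_{kl}+\xi_{kl}^{-1}-2).\tag{6.10}$$

On any compact interval that avoids $\pm r$, both cells next to $z_k$ have length $\{1+o(1)\}w_k$, and this length tends to zero. There we have $\pi_k\sim w_k\phi(z_k)$ and $t_k\sim\phi(z_k)$, uniformly in $k$ and in the profile. In particular, $\sum_k\pi_k\ge1-o(1)$.

For $z_k\in[0,r/4]$ and $z_l\in[r/2,3r/4]$, the ratio $\xi_{kl}$ is at least $\phi(r/4)/\phi(r/2)-o(1)$. The last sum in (6.10) is therefore eventually bounded below by a positive constant that depends only on $r$. By (6.4) and (6.8), all such profiles have efficiency greater than one for large $K$.

Thus (6.9) holds for every profile. Letting $r\to0$ completes the proof. $\square$
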